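# Near-Optimal Upload Complexity of Federated Group Distributionally Robust Optimization for Every CVaR Level and KL Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated group distributionally robust optimization (FGDRO) weights clients according to their losses. A loss is one number, whereas a gradient is as large as the model. We ask how many model-sized uploads FGDRO needs when all clients keep reporting scalars, and how this number depends on the level of robustness. For $N$ smooth nonconvex losses with exact local gradients, we answer this up to logarithmic factors in $N$. First, the average of the top $K$ losses can be optimized to precision $\epsilon$ with $\tilde O(N+\min\{N^{2/3},N/\sqrt K\}/\epsilon^2)$ uploads. Protecting any fixed fraction of the clients therefore costs essentially no more than minimizing the average loss. Second, with a KL regularizer of weight $\lambda$, the coefficient of $1/\epsilon^2$ falls like $N^{2/3}(1+\lambda/\epsilon^2)^{-1/6}$ until it reaches $\sqrt N$. Third, both rates are optimal for every $K$ and $\lambda$, even among zero-respecting protocols with unlimited local steps and scalar messages.

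## 1 Introduction

In federated learning, clients with different data train a shared model, and a model with small average loss may still serve some of them badly. Guo and Yang [1] address this through FGDRO, with either a CVaR constraint or a KL regularizer. Both are cases of

$$\min_{w\in\mathbb R^d}F(w):=\max_{p\in\mathcal P}\ \sum_{i=1}^N p_i\ell_i(w)-\lambda\sum_{i=1}^Np_i\log(Np_i),\qquad \mathcal P=\Big\{p\in[0,\tfrac1K]^N:\sum_ip_i=1\Big\}.\tag{1}$$

Here $\ell_i$ is the loss of client $i$, $1\le K\le N$ and $\lambda\ge0$. The CVaR problem is $\lambda=0$, and the KL problem is $K=1$.

The CVaR algorithm of [1] uses a scalar threshold on the losses to decide which clients contribute. Its cost, however, is counted in rounds, and every round averages $N$ models. This suggests a question: *if scalars decide who contributes, how many model-sized contributions are needed in total?* One might expect small $K$ to be cheapest, since few clients matter at any moment. The opposite is true.

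**Table 1.** Uploads needed for an $\epsilon$-near stationary point, omitting the smoothness constant, the initial gap and logarithms of $N$. $G$ is a Lipschitz constant. A dagger marks constants that are exponential in the loss range divided by $\lambda$. The bounds of [1] allow stochastic gradients and scale the CVaR objective by $K/N$.

| | CVaR constraint | KL regularization |
|---|---|---|
| Guo and Yang [1] | $N/\epsilon^4$ | $N/\epsilon^3$ † |
| Sampled subgradient [2] | $G^2/\epsilon^4$ | $G^2/\epsilon^4$ |
| Prox-linear [3] | $N/\epsilon^2$ | $N/\epsilon^2$ |
| Compositional variance reduction [4] | – | $N+\sqrt N/\epsilon^2$ † |
| This work (upper and lower bounds) | $N+\min\{N^{2/3},\frac N{\sqrt K}\}/\epsilon^2$ | $N+\max\{\sqrt N,\frac{N^{2/3}}{(1+\lambda/\epsilon^2)^{1/6}}\}/\epsilon^2$ |

Let the losses be $L$-smooth and let $\Delta$ bound the initial gap. Put $T=L\Delta/\epsilon^2$ and $\Lambda=L\lambda/\epsilon^2$. We show that the optimal number of uploads is

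$$\tilde\Theta\big(N+T\,\Gamma(N,K,\Lambda)\big),\qquad \Gamma(N,K,\Lambda)=\max\Big\{\sqrt N,\ \min\Big\{\frac N{\sqrt K},\ \frac{N^{2/3}}{(1+\Lambda)^{1/6}}\Big\}\Big\}.\tag{2}$$

**For the CVaR constraint**, the weights $p$ can change completely in one step, which defeats the usual recursive gradient estimators. Our algorithm Poll-CVaR instead tracks the whole matrix of client gradients in operator norm. A few clients upload vectors, and the others report their inner products with those vectors.

**For the KL regularizer**, our algorithm Poll-KL samples clients in proportion to the change in their weights. Along its trajectory the weights move much less than their worst-case sensitivity allows. This gives the exponent $1/6$, with no dependence on the size of the losses or their gradients.

**For the lower bound**, one construction covers all $K$ and $\lambda$. It forces a long move that makes all stored gradients obsolete, and then passes the weight through the clients one group at a time.

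In summary, the CVaR problem becomes cheaper once $K$ exceeds $N^{2/3}$, and the KL problem becomes cheaper once $\lambda$ exceeds $\epsilon^2/L$. They reach the cost of average-loss minimization at $K\approx N$ and $\lambda\approx N\epsilon^2/L$, respectively.

## 2 Related Work

**Federated Group Distributionally Robust Optimization.** Worst-client objectives were studied in [5, 6], and CVaR objectives in [1, 7]. Bai et al. [8] lower the cost of each round by compression. Loss reports guide client selection in [7, 9]. To our knowledge, the best earlier upload bounds for nonconvex CVaR come from two general methods. The prox-linear method [3] collects all $N$ gradients in each of $O(T)$ steps. The stochastic subgradient method [2] can sample one client per step from the current maximizer $p$.

**Finite Sums and Lower Bounds.** For the average loss, $\Theta(N+\sqrt N\,T)$ component queries are optimal [10, 11]. Wu et al. [12] characterize general nonconvex-concave finite sums, where the high-accuracy rate is of order $\epsilon^{-3}$. These results charge the same for a value as for a gradient. The two are counted separately for convex maxima in [13], and the one-sided oracle for matrix games in [14] is a linear analogue of our model. Our lower bound uses zero-chains and random rotations [15], with a model of local computation in the spirit of [16]. Stages with one hidden direction per component, separated by clock variables, also appear in [12].

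**Variance Reduction and Sampling.** Poll-CVaR combines uniform Nyström sampling [17], a dyadic recursion like that of [18], and epochs verified by function values as in [19]. Poll-KL combines a primal-dual step [20], the STORM estimator [21], and sampling from the difference [22]. Its analysis telescopes the squared estimator norm, as in the convex analysis of SARAH [23].

## 3 Preliminaries

**Assumption 3.1.** Each $\ell_i$ is $L$-smooth, and $F(0)-F_*\le\Delta$, where $F_*=\inf F$. Clients evaluate their own losses and gradients exactly. We assume $T\ge1$.

The function $F$ is $L$-weakly convex, so $\hat w=\arg\min_{w'}\{F(w')+L\|w'-w\|^2\}$ is unique and $2L(w-\hat w)\in\partial F(\hat w)$.

**Definition 3.2.** The point $w$ is *$\epsilon$-near stationary* if $2L\|w-\hat w\|\le\epsilon$.

In an *upload*, one client sends one vector in $\mathbb R^d$. In a *poll*, the server broadcasts $w,v\in\mathbb R^d$ and each client returns the scalars $\ell_i(w)$ and $\langle\nabla\ell_i(w),v\rangle$. Our upper bounds count both uploads and polls. A bound $U$ thus gives $O(U(d+N))$ transmitted numbers, with each broadcast counted once. Our lower bounds count only uploads.

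Write $\ell=(\ell_1,\dots,\ell_N)$, and let $J(w)$ have rows $\nabla\ell_i(w)^\top$. Define

$$r(p)=\lambda\sum_ip_i\log(Np_i),\qquad h(y)=\max_{p\in\mathcal P}\{\langle p,y\rangle-r(p)\},\qquad \operatorname{gap}(w,p)=F(w)-\langle p,\ell(w)\rangle+r(p).$$

By Pinsker's inequality, if $p$ attains $h(y)$, then for all $p'\in\mathcal P$,

$$\langle p'-p,y\rangle-r(p')+r(p)\le-\tfrac\lambda2\|p'-p\|_1^2.\tag{3}$$

Unmarked norms are Euclidean or operator norms, $\iota=\log(eN)$, and $\lesssim$ hides absolute constants.

Replacing $\ell_i(w)$ by $(L/\epsilon^2)\ell_i(\epsilon w/L)$ and $\lambda$ by $\Lambda$ reduces the problem to $L=\epsilon=1$ and $\Delta=T$. Sections 4 and 5 and their proofs use these units. The goal is then $\|w-\hat w\|\le1/2$, and strong convexity of the proximal problem gives

$$F(\hat w)+\|\hat w-w\|^2\le F(w)-\tfrac12\|\hat w-w\|^2.\tag{4}$$

## 4 Poll-CVaR

Every $p\in\mathcal P$ satisfies $\|p\|\le K^{-1/2}$. It is therefore enough to know $J(w)$ up to an operator-norm error of order $\sqrt K$, however the weights move. Over $s$ steps each row of $J$ changes by $O(s)$, and about $Ns^2/K$ sampled rows capture this change to the required accuracy. Algorithm 1 does this at every dyadic scale $s$.

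**Algorithm 1 (Poll-CVaR).** Let $\delta=1/16$. Let $m$ be the largest power of two not exceeding $\max\{1,\sqrt{K/\iota}\}$, and let $n_s=\lceil600\,\iota\,(N/K)\,s^{3/2}m^{1/2}\rceil$. Starting from $w=0$, repeat the following epoch.

1. Set $w_0=w$ and poll $\ell(w_0)$. All clients upload, giving $A_0=J(w_0)$.
2. If $\min_{\|v\|\le\delta}h(\ell(w_0)+A_0v)\ge F(w_0)-4.5\delta^2$, output $w_0$.
3. For $t=0,\dots,m-1$:
   - If $t\ge1$, let $s$ be the largest power of two dividing $t$, and let $D_t=J(w_t)-J(w_{t-s})$. Draw $n_s$ clients uniformly with replacement and have them upload their rows of $D_t$. Poll the inner products of all rows of $D_t$ with these vectors. Set $A_t=A_{t-s}+D_t\Pi_t$, where $\Pi_t$ projects onto their span.
   - Choose $v_t\in\arg\min_{\|v\|\le\delta}h(\ell(w_t)+A_tv)$ and poll $\ell(w_t+v_t)$.
   - If $F(w_t+v_t)\le F(w_t)-\delta^2$, set $w=w_{t+1}=w_t+v_t$. Otherwise end the epoch.

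The uploaded rows and the polled inner products determine $D_t\Pi_t$, so the server can form $A_t$. The next lemma controls its error.

**Lemma 4.1.** An epoch uses $O(N)$ uploads and polls. Conditionally on earlier epochs, with probability at least $1/2$, all its matrices satisfy $\|J(w_t)-A_t\|\le\delta\sqrt K$.

**Theorem 4.2.** Under Assumption 3.1, for every $K$ and $\lambda\ge0$, Algorithm 1 stops almost surely and outputs an $\epsilon$-near stationary point. Its expected number of uploads and polls is

$$O\big(N+TN\sqrt{\iota/K}\big).$$

**Remark.** For $K=\Omega(N)$ the bound is $O(N+T\sqrt{N\iota})$, compared with $O(NT)$ for the prox-linear method. The polls within one step can run in parallel, so the expected number of rounds remains $O(T)$. Small $K$ is covered by the next section.

## 5 Poll-KL

When $K$ is small, the weights can concentrate on a few clients, and operator-norm tracking is too expensive. Algorithm 2 tracks only the weighted gradient. It stores all gradients at an anchor $\bar w$ and refreshes them after moving a distance $m$. The stored matrix is handled implicitly in the update of $p$, so only its error, which is at most $m$ per row, limits the step size.

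**Algorithm 2 (Poll-KL).** The input is $x_0$, $p_0\in\mathcal P$ and parameters $(\eta,\beta,m,n)$. Set $\bar w=w_0=x_0$, collect $A=J(\bar w)$, and set $g_0=A^\top p_0$ and $a_0=0$. For $t=1,\dots,n$:

1. Set $w_t=x_{t-1}-\eta g_{t-1}$ and poll $\ell(w_t)$. If $\|w_t-\bar w\|>m$, set $\bar w=w_t$ and collect $A=J(\bar w)$.
2. Compute
$$p_t=\arg\max_{p\in\mathcal P}\Big\{\langle p,\ell(w_t)\rangle-r(p)-\tfrac\eta2\|A^\top(p-p_{t-1})\|^2\Big\}.$$
Set $a_t=A^\top(p_t-p_{t-1})$ and $x_t=w_t-\eta a_t$.
3. Let $q_t=p_t-(1-\beta)p_{t-1}$. Draw $i$ with probability $|q_{t,i}|/\|q_t\|_1$, and draw $j\sim p_{t-1}$. With one upload from each, set
$$\begin{aligned}g_t={}&(1-\beta)\big[g_{t-1}+\nabla\ell_j(w_t)-\nabla\ell_j(w_{t-1})\big]+A^\top q_t\\&+\|q_t\|_1\operatorname{sign}(q_{t,i})\big[\nabla\ell_i(w_t)-\nabla\ell_i(\bar w)\big].\end{aligned}$$

Output $(x_t,p_t)$ for a uniformly random $t\in\{1,\dots,n\}$.

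We measure a pair by $\mathcal B(x,p)=\|J(x)^\top p\|^2+\operatorname{gap}(x,p)/\eta$.

**Lemma 5.1.** There is an absolute constant $c\in(0,1/2]$ with the following property. Let $\Lambda>0$ and $\kappa=1+m^2/\Lambda$, and suppose $\max\{\kappa\eta,\ \beta,\ \kappa\eta^2/\beta\}\le c$. Put

$$W=F(x_0)-F_*+\eta(1+\kappa\eta/\beta)\,\mathcal B(x_0,p_0)+\eta n\beta m^2.$$

Then the output $(x,p)$ satisfies $\mathbb E\,\mathcal B(x,p)\lesssim W/(\eta n)$ and $\mathbb E F(x)-F_*\lesssim W$. The expected number of uploads and polls is $O(N+n+N\sqrt{\eta nW}/m)$.

**Theorem 5.2.** Under Assumption 3.1, for every $K$ and $\lambda\geq0$, two successive runs of Algorithm 2, configured as in Appendix B.2, give an $\epsilon$-near stationary point with probability at least $0.9$. The expected number of uploads and polls is

$$O\big(N+T\max\{\sqrt N,\ N^{2/3}\Lambda^{-1/6}\}\big)\ \text{ if }\Lambda\ge1,\qquad O\big(N+TN^{2/3}\iota^{1/3}\big)\ \text{ if }\Lambda<1.$$

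**Remark.** A standard analysis would treat $\kappa$ as a mean-square smoothness constant and require $\kappa^2\eta^2\lesssim\beta$. Lemma 5.1 requires only $\kappa\eta^2\lesssim\beta$, which is what makes the rate optimal. Taking the better of Theorems 4.2 and 5.2 gives $O(N+T\,\Gamma(N,K,\Lambda)\sqrt\iota)$. Markov's inequality turns this into a fixed budget with success probability at least $2/3$.

## 6 Lower Bounds

We first describe a class of protocols that allows arbitrary local computation.

**Definition 6.1.** Let $\mathcal A$ be the union of the supports of all uploads so far. Let $\mathcal A_i$ be the smallest set of coordinates that contains $\mathcal A$ and satisfies
$$\operatorname{supp}w\subseteq\mathcal A_i\ \Longrightarrow\ \operatorname{supp}\nabla\ell_i(w)\subseteq\mathcal A_i.$$
A protocol is *zero-respecting* if each upload of client $i$ is supported on $\mathcal A_i$ and the output is supported on $\mathcal A$.

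Scalar messages, broadcasts and local steps are unrestricted. The class contains our algorithms and the exact-gradient versions of all three algorithms of [1], including the Adam variant.

**Theorem 6.2.** There are absolute constants $c_0,T_0>0$ such that the following holds for all $N\ge10$, $T\ge T_0$, $K$ and $\lambda\ge0$. Let $U=c_0\big(N+T\,\Gamma(N,K,\Lambda\iota^2)\big)$.

(a) There is an instance on which no zero-respecting protocol finds an $\epsilon$-near stationary point with fewer than $U$ uploads.

(b) For every $Q$ there is a dimension $d$ in which the following holds. Suppose a randomized algorithm accesses the losses through at most $Q$ polls and fewer than $U$ gradients $\nabla\ell_i(w)$, and its query points and output have norm at most $Q$. Then it fails with probability at least $0.9$ on some instance.

The instances satisfy Assumption 3.1 and have $O(\sqrt{L\Delta}+\epsilon\sqrt N)$-Lipschitz losses.

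**Remark.** Since $\Gamma(N,K,\Lambda\iota^2)\ge\iota^{-1/3}\Gamma(N,K,\Lambda)$, this establishes (2). For $\Lambda\ge N$ the bounds agree up to constants, at $\Theta(N+\sqrt N\,T)$.

The exponents come from the following balance. A move of length $m$ lets every client acquire a new private gradient direction of size $m$. A group of $m^2\ge K$ such clients has an average gradient of size one. Passing the weight to the next group takes a move of length about $\rho=\sqrt{1+\Lambda}$. All $N/m^2$ groups can thus be visited within total length $O(m)$ if $m^3\ge N\rho$. This forces $\Omega(N/m)$ uploads per unit of decrease.

## 7 Conclusions

We have determined how the upload cost of FGDRO depends on the CVaR level and the KL weight, up to logarithms of $N$. The results count vectors rather than bits and assume exact local evaluations, so they make no claim about sample complexity. The server must see individual uploads and store a matrix of client gradients. When $N\gg G^2/\epsilon^2$, a Lipschitz bound $G$ can permit fewer uploads, and we do not characterize that regime. Removing the logarithms also remains open.

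## Appendix A: Analysis of Poll-CVaR

### A.1 Proof of Lemma 4.1

We use the matrix Chernoff bound [24]. If $X_1,\dots,X_n$ are independent $k\times k$ matrices with $0\preceq X_l\preceq bI$ and $\mathbb EX_l=I$, then $\Pr[\lambda_{\min}(\sum_lX_l)\le n/2]\le ke^{-n/(8b)}$.

Let $D$ have $N$ rows of norm at most $a$. Let $z_1,\dots,z_n$ be independent uniform rows, let $\Pi$ project onto their span, and fix $\theta>0$. Work in the row space of $D$, which has dimension at most $N$. Put $\Sigma=D^\top D+\theta I$ and

$$X_l=\Sigma^{-1/2}(Nz_lz_l^\top+\theta I)\Sigma^{-1/2}.$$

Then $\mathbb EX_l=I$ and $X_l\preceq bI$ with $b=Na^2/\theta+1$. Except with probability $Ne^{-n/(8b)}$,

$$\frac Nn\sum_lz_lz_l^\top+\theta I\succeq\tfrac12(D^\top D+\theta I).$$

Testing this on unit vectors orthogonal to all $z_l$ gives $\|D(I-\Pi)\|^2\le\theta$.

The matrix $D_t$ is determined before its rows are sampled, and they have norm at most $a=s\delta$. Take $\theta=\delta^2K\sqrt{s/m}/36$, so that $b\le37(N/K)s^{3/2}m^{1/2}$. The failure probability is then at most $Ne^{-2\iota}\le1/(2m)$. With probability at least $1/2$, no sample in the epoch fails.

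In that case, unroll $J(w_t)-A_t=J(w_{t-s})-A_{t-s}+D_t(I-\Pi_t)$. Each scale $s\le m/2$ occurs at most once, so

$$\|J(w_t)-A_t\|\le\frac{\delta\sqrt K}6\sum_{k\ge1}2^{-k/4}\le\delta\sqrt K.$$

Scale $s$ is used at most $m/(2s)$ times in an epoch. If $m>1$, the number of sampled rows is therefore at most $\sum_s mn_s/(2s)\lesssim\iota Nm^2/K\le N$. Each costs one upload and two polls. The remaining cost is $N$ uploads and at most $m+1$ polls. ∎

### A.2 Proof of Theorem 4.2

The function $h$ is $1$-Lipschitz in $\|\cdot\|_\infty$ and $K^{-1/2}$-Lipschitz in $\|\cdot\|$. Hence, for $\|v\|\le\delta$ and any matrix $A$,

$$|h(\ell(w)+Av)-F(w+v)|\le\delta^2/2+\delta\|J(w)-A\|/\sqrt K.\tag{5}$$

*Correctness.* If $w$ is output, then (5) gives $F(w+v)\ge F(w)-5\delta^2$ for all $\|v\|\le\delta$. Suppose $\varrho=\|\hat w-w\|>\delta$, and take $v=\delta(\hat w-w)/\varrho$. Convexity of $F+\|\cdot-w\|^2$ and (4) give $F(w+v)+\delta^2\le F(w)-\delta\varrho/2$. Thus $\varrho\le8\delta=1/2$.

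*Cost.* Call an epoch that reaches step 3 *good* if the event of Lemma 4.1 holds. Suppose a good epoch rejects the step at $w_t$. Using (5) twice and the minimality of $v_t$, we get for all $\|v\|\le\delta$

$$F(w_t+v)\ge F(w_t+v_t)-3\delta^2>F(w_t)-4\delta^2.$$

By (5) with the exact Jacobian, the next epoch outputs $w_t$.

Every other good epoch lowers $F$ by at least $m\delta^2$, and no epoch raises it. So there are at most $T/(m\delta^2)+1$ good epochs. Each epoch reaching step 3 is good with conditional probability at least $1/2$. The expected number of epochs is thus $O(1+T/m)$. Each costs $O(N)$, and $m\ge\frac12\sqrt{K/\iota}$. ∎

## Appendix B: Analysis of Poll-KL

### B.1 Proof of Lemma 5.1

Hidden constants in this proof do not depend on $c$. Note that $\eta\le c$. Let $J_t=J(w_t)$, and let $A_t$ be the matrix used in steps 2 and 3 of iteration $t$. The rows of $J_t-A_t$ have norm at most $m$. Define

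$$u_t=\|p_t-p_{t-1}\|_1,\qquad s_t=\|w_t-w_{t-1}\|=\eta\|g_{t-1}+a_{t-1}\|,$$
$$e_t=g_t-J_t^\top p_t,\qquad \xi_t=g_t-g_{t-1}-a_t,\qquad \operatorname{gap}_t=\operatorname{gap}(x_t,p_t).$$

Let $S_g=\sum_{t=0}^n\mathbb E\|g_t\|^2$. Define $S_a,S_e,S_\xi,S_u,S_s$ likewise, as sums of expected squares over $1\le t\le n$. Write $\mathcal B_0=\mathcal B(x_0,p_0)$ and

$$X=\frac\Lambda\eta S_u+S_a,\qquad Y=\Big(1+\frac{\kappa\eta}\beta\Big)\mathcal B_0+n\beta m^2.$$

*Step 1: the estimator.* Given everything before the sampling in iteration $t$, the mean of $g_t$ is $J_t^\top p_t+(1-\beta)e_{t-1}$. Hence $e_t=(1-\beta)e_{t-1}+\zeta_t$, where $e_0=0$ and $\zeta_t$ is conditionally centered. Since $\|q_t\|_1\le u_t+\beta$, we have $\|\zeta_t\|\le2s_t+2m(u_t+\beta)$. Moreover,

$$g_t-g_{t-1}=J_t^\top(p_t-p_{t-1})+(J_t-J_{t-1})^\top p_{t-1}-\beta e_{t-1}+\zeta_t.\tag{6}$$

It follows that $\|\xi_t\|\le3s_t+3mu_t+2m\beta+\beta\|e_{t-1}\|$.

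Sum the inequality $\mathbb E\|e_t\|^2\le(1-\beta)\mathbb E\|e_{t-1}\|^2+\mathbb E\|\zeta_t\|^2$. Using $m^2S_u\le\kappa\eta X$ and $S_s\le2\eta^2(S_g+S_a)$, we obtain

$$\beta S_e+S_\xi\lesssim\kappa\eta X+\eta^2S_g+n\beta^2m^2.\tag{7}$$

*Step 2: the gap.* By first-order optimality, $p_t$ attains $h(y_t)$ for $y_t=\ell(w_t)-\eta A_ta_t$. Smoothness gives $\|\ell(x_t)-y_t\|_\infty\le\eta m\|a_t\|+\eta^2\|a_t\|^2/2$. By (3), for $t\ge1$,

$$\operatorname{gap}_t\le\max_{0\le u\le2}\Big\{u\|\ell(x_t)-y_t\|_\infty-\tfrac\Lambda2u^2\Big\}\le\kappa\eta^2\|a_t\|^2.\tag{8}$$

*Step 3: movement of the weights.* We have $F(x_{t-1})\ge\langle p_t,\ell(x_{t-1})\rangle-r(p_t)$. Together with (3) at $y_t$, this gives

$$\operatorname{gap}_{t-1}\ge\langle p_t-p_{t-1},\ell(x_{t-1})-y_t\rangle+\tfrac\Lambda2u_t^2.$$

Here $\ell(x_{t-1})-y_t$ equals $\eta J_tg_{t-1}+\eta A_ta_t$, up to an error of at most $\eta^2\|g_{t-1}\|^2/2$ in each coordinate. Therefore

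$$\frac\Lambda{2\eta}u_t^2+\|a_t\|^2\le\frac{\operatorname{gap}_{t-1}}\eta-\langle J_t^\top(p_t-p_{t-1}),g_{t-1}\rangle+\eta\|g_{t-1}\|^2.\tag{9}$$

Substitute (6) into the inner product, and use

$$-\langle g_t-g_{t-1},g_{t-1}\rangle=\tfrac12\|g_{t-1}\|^2-\tfrac12\|g_t\|^2+\tfrac12\|a_t+\xi_t\|^2.$$

The expectation of the middle term on the right of (9) is then at most

$$\mathbb E\Big[\tfrac12\|g_{t-1}\|^2-\tfrac12\|g_t\|^2+\tfrac34\|a_t\|^2+\tfrac32\|\xi_t\|^2+(s_t+\beta\|e_{t-1}\|)\|g_{t-1}\|\Big].$$

Sum (9) over $t$, move $\frac34S_a$ to the left, and apply (8) and Young's inequality:

$$X\lesssim\mathcal B_0+\kappa\eta S_a+S_\xi+\beta S_e+(\eta+\beta)S_g.$$

Insert (7). For small $c$ the terms $\kappa\eta X$ are absorbed, so $X\lesssim\mathcal B_0+(\eta+\beta)S_g+n\beta^2m^2$. Substituting this back into (7) gives

$$S_e\lesssim\frac{\kappa\eta}\beta\mathcal B_0+\Big(\frac{\kappa\eta^2}\beta+\kappa\eta\Big)S_g+n\beta m^2.$$

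Altogether,

$$X+S_e+S_\xi\lesssim Y+cS_g.\tag{10}$$

*Step 4: descent.* We have $x_t-x_{t-1}=-\eta(g_t-\xi_t)$ and $J_t^\top p_t=g_t-e_t$. Expanding the losses around $w_t$,

$$\begin{aligned}F(x_t)-F(x_{t-1})&\le\operatorname{gap}_t+\langle p_t,\ell(x_t)-\ell(x_{t-1})\rangle\\&\le\operatorname{gap}_t-\eta\langle g_t-e_t,g_t-\xi_t\rangle+\tfrac{\eta^2}2\big(\|a_t\|^2+\|g_{t-1}\|^2\big).\end{aligned}$$

The last inner product is at least $\frac12\|g_t\|^2-\frac32(\|e_t\|^2+\|\xi_t\|^2)$. By (8) and (10), for every $k\le n$,

$$\mathbb EF(x_k)+\frac\eta2\sum_{t=1}^k\mathbb E\|g_t\|^2\le F(x_0)+O\big(\eta(Y+cS_g)\big).$$

Take $k=n$ and use $\|g_0\|^2\le Y$. For small $c$ this gives $S_g\lesssim W/\eta$. The same display then gives $\mathbb EF(x_k)-F_*\lesssim W$ for all $k$.

By smoothness and (8), $\mathcal B(x_t,p_t)\lesssim\|g_t\|^2+\|e_t\|^2+\|a_t\|^2$. Averaging over $t$ and using (10) proves the bound on $\mathbb E\mathcal B$.

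Finally, the number of anchor refreshes is at most $\sum_ts_t/m$. Its expectation is at most $\sqrt{nS_s}/m\lesssim\sqrt{\eta nW}/m$. Each refresh costs $N$ uploads, and each iteration costs two more uploads and one poll. ∎

### B.2 Proof of Theorem 5.2

*A certificate.* Let $p\in\mathcal P$ and $\varrho=\|\hat x-x\|$. Smoothness gives

$$F(\hat x)\ge\langle p,\ell(\hat x)\rangle-r(p)\ge F(x)-\operatorname{gap}(x,p)-\varrho\|J(x)^\top p\|-\varrho^2/2.$$

With (4), this yields

$$\|\hat x-x\|\le\|J(x)^\top p\|+\sqrt{\operatorname{gap}(x,p)}.\tag{11}$$

If $\Lambda<1/(100\iota)$, run the algorithm with $\Lambda=1/(100\iota)$ instead. This changes $F$ by at most $0.01$, so we replace $T$ by $T+0.01$. The original $\operatorname{gap}(x,p)$ exceeds the new one by at most $0.01$. In either case, (11) shows that $\mathcal B\le0.03$ suffices. By Markov's inequality it is enough to obtain $\mathbb E\mathcal B\le0.003$.

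*Parameters.* Let $c_1\le c$ be a small constant and $C_1\ge1$ a large one. Set

$$\theta=\min\{\Lambda,\sqrt\Lambda\},\quad m=\min\{\sqrt N,(100N\theta)^{1/3}\}\ge1,\quad\beta=\frac{c_1}{m^2},\quad\eta=\min\Big\{\frac c\kappa,\sqrt{\frac{c\beta}\kappa}\Big\},$$

where $\kappa=1+m^2/\Lambda$.

*First run.* Take $x_0=0$, and let $p_0$ maximize $\langle p,\ell(0)\rangle-r(p)-\frac12\|J(0)^\top p\|^2$. By the minimax theorem, the maximum equals $\min_v\{h(\ell(0)+J(0)v)+\frac12\|v\|^2\}$. By smoothness, this is at least $F_*$. Hence $\eta\mathcal B(x_0,p_0)\le T$.

Run Algorithm 2 with parameters $(\eta,\ c,\ \min\{m,\sqrt T\},\ \lceil1/\eta\rceil)$. Lemma 5.1 applies with $W\le4T$. The output has $\mathbb E\mathcal B\lesssim T$ and $\mathbb EF-F_*\lesssim T$, with constants independent of $c_1$ and $C_1$.

*Second run.* Start from that output, with parameters $(\eta,\beta,m,n)$ and $n=\lceil C_1T/\eta\rceil$. Since $\eta(1+\kappa\eta/\beta)\le1$, we have $\mathbb EW\lesssim T+c_1\eta n$. Thus $\mathbb E\mathcal B\lesssim1/C_1+c_1$, which gives $\mathbb E\mathcal B\le0.003$ for suitable constants.

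By Lemma 5.1 and Jensen's inequality, the two runs cost $O(N+T/\eta+NT/m)$ in expectation. Also,

$$1/\eta\lesssim\kappa+m\sqrt\kappa\lesssim m+m^2/\theta\lesssim N/m.$$

Substituting the value of $m$ proves both bounds. ∎

## Appendix C: Analysis of the Lower Bound

By rescaling, it suffices to treat $L=L_0\ge1$ and $\epsilon=\epsilon_0\le1/300$, for absolute constants chosen below. Then $\Delta=\Theta(T)$ and $\lambda\le\Lambda$.

### C.1 Gates

Fix a smooth nondecreasing $\Psi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Since $1-\Psi$ is nonnegative with bounded second derivative, $(\Psi')^2\lesssim1-\Psi$.

Given variables $t_1,\dots,t_n$ and a length $\varrho$, put $\psi_k=\Psi(t_k/\varrho)$. Their *gates* are

$$\alpha_k=(1-\psi_k)\prod_{l<k}\psi_l\quad(k\le n),\qquad\alpha_{n+1}=\prod_{l\le n}\psi_l.$$

These form the distribution of the first failure in independent trials with success probabilities $\psi_k$. Say that a function has *size* $(a,\varrho)$ if its value, gradient and Hessian are bounded by $a$, $a/\varrho$ and $a/\varrho^2$.

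**Lemma C.1.** If every $g_k$ has size $(a,\varrho')$ with $\varrho'\le\varrho$, then $\sum_k\alpha_kg_k$ has size $(O(a),\varrho')$, uniformly in $n$.

*Proof.* First let $P=\sum_kc_k\alpha_k$ with constants $|c_k|\le1$. It is multilinear in $\psi$, and for $j<k$,

$$\Big|\frac{\partial P}{\partial\psi_k}\Big|\le2\prod_{l<k}\psi_l,\qquad\Big|\frac{\partial^2P}{\partial\psi_j\partial\psi_k}\Big|\le2\prod_{l<k,\,l\ne j}\psi_l.$$

Hence $\varrho^2\|\nabla P\|^2\lesssim\sum_k(1-\psi_k)\prod_{l<k}\psi_l\le1$. The off-diagonal part of $\varrho^2\nabla^2P$ has squared Frobenius norm at most a constant times

$$\sum_{j<k}(1-\psi_j)(1-\psi_k)\prod_{l<k,\,l\ne j}\psi_l\le1.$$

The last inequality holds because each summand is the probability that the first two failures are $j$ and $k$. The diagonal entries are $O(1)$, so $P$ has size $(O(1),\varrho)$.

The general case follows from the product rule along a unit direction $v$. Apply these bounds with the coefficients frozen at $g_k$ and at $\langle\nabla g_k,v\rangle$. ∎

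### C.2 The instance

Set

$$\rho=1+\iota\sqrt\lambda,\qquad M=\min\{N,\max\{K,\lceil(N\rho)^{2/3}\rceil\}\},\qquad m=\sqrt M,\qquad B=\lfloor N/M\rfloor.$$

Then $N/m\gtrsim\Gamma(N,K,\Lambda\iota^2)$ and $BM>N/2$. If $B\ge2$, then also $B\rho\le m$. Partition the clients into groups $I_1,\dots,I_B$ with sizes in $[M,2M)$.

Let $H=10(1+\lambda\iota)$ if $B\ge2$, and $H=0$ otherwise. Then

$$H\le10\rho^2,\qquad H/\rho\le10\max\{1,\sqrt\lambda\}.\tag{12}$$

There are $S$ stages. Stage $j$ has a block $x_j\in\mathbb R^N$ and *clocks* $t_{j,1},\dots,t_{j,B}$. Clock $b$ has length $\rho_b=\rho$ for $b<B$, and $\rho_B=m$.

Let $\gamma_1,\dots,\gamma_S$ be the first $S$ gates of $t_{1,B},\dots,t_{S,B}$, with length $m$. Let $\alpha_{j,1},\dots,\alpha_{j,B}$ be the gates of $t_{j,1},\dots,t_{j,B-1}$, with length $\rho$. Fix a smooth bounded $\sigma$ with $0\le\sigma'\le1$, bounded $\sigma''$, and $\sigma(u)=u$ on $[-2,2]$. We use four ingredients.

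- **Offsets**, which put the current group on top. For $i\in I_b$, let $o_i=H\sum_j\gamma_j\alpha_{j,b}$.
- **A confining term.** Let $\tau=1/(300\sqrt{SN})$, and let $u$ be the distance from $x=(x_j)_j$ to $[-\tau,\tau]^{SN}$. Let $R(x)=u^2/2$ for $u\le3m$, continued linearly in $u$ with slope $3m$. This function is $1$-smooth, and $R(x)\ge\|x\|-3/2$.
- **Clock potentials.** Let $V_b(0)=0$ and $V_b'(t)=-C_V\Psi(2|t|)\big(1-\Psi(t/(2\rho_b))\big)$.
- **A trigger**, which starts the current clock once many coordinates of the current group have moved:
$$E=\mu\sum_{j,b}\gamma_j\alpha_{j,b}\,D_b(x_j)\,\sigma(t_{j,b}),\qquad D_b(x_j)=\Psi\Big(\frac5M\sum_{i\in I_b}\Psi(20mx_{j,i})\Big).$$

The loss of client $i$ at $w=(x,t)$ is

$$\ell_i=o_i-\mathbf 1_{\lambda\ge1}\,h(o)-\sum_j\gamma_j\,m^2\sigma(x_{j,i}/m)+R(x)+\sum_{j,b}V_b(t_{j,b})-E.$$

*Smoothness.* Since $|I_b|<2m^2$, the function $D_b$ has size $(O(1),1)$. By Lemma C.1, $E$ has size $(O(\mu),1)$. Fix an absolute $\mu>0$ such that $\|\nabla E\|\le1/300$, and put $\epsilon_0=\min\{\mu/2,1/300\}$.

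By the same lemma, the sum involving $x_{j,i}$ has size $(O(m^2),m)$, and $o_i$ has size $(O(H),\rho)$. For $\lambda\ge1$, (3) gives $\|\nabla h(y)-\nabla h(y')\|_1\le\|y-y'\|_\infty/\lambda$. So $h(o)$ has smoothness constant $O(H/\rho^2+H^2/(\lambda\rho^2))$, which is $O(1)$ by (12).

The absolute constant $C_V$ is fixed in Lemma C.2, independently of $L_0$. Every $\ell_i$ is then $L_0$-smooth for an absolute $L_0$, and is $O(m+\sqrt{SB})$-Lipschitz.

*Initial gap.* The vector $o$ is constant on groups. By symmetry and concavity, $h(o)$ is attained by some $\pi$ that is constant on groups, so $\|\pi\|\le1/m$. Evaluate the maximum in (1) at $\pi$. Using $h(o)\ge0$, $V_b\ge-4C_V\rho_b$ and $\sum_b\rho_b\le2m$,

$$F(w)\ge-\|x\|+R(x)-8C_VSm-O(1).$$

Also $F(0)\le H\mathbf 1_{\lambda<1}\le10m$. Hence $F(0)-F_*\le C_\Delta Sm$ for an absolute $C_\Delta$.

### C.3 Stationarity requires the last clock

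**Lemma C.2.** Every $\epsilon_0$-near stationary point has $t_{S,B}>1$.

*Proof.* Let $(x,t)$ be its proximal point, which is within distance $0.01$. It suffices to show that $t_{S,B}>2m$ there. By Danskin's theorem, some maximizer $p$ at $(x,t)$ satisfies $\|\sum_ip_i\nabla\ell_i\|\le\epsilon_0$.

*Step 1: the blocks.* The $x$-part of this inequality gives $\|\nabla R\|\le m+2/300<3m$. So $R$ is in its quadratic regime, and $\|\nabla R-x\|\le1/300$. It follows that

$$x_{j,i}=m\gamma_jp_i\,\sigma'(x_{j,i}/m)+z_{j,i},\qquad\|z\|\le0.01.$$

Thus $|x_{j,i}|\le2m$, so $\sigma$ acts as the identity and $x_j=m\gamma_jp+z_j$.

Put $\bar x=\sum_j\gamma_jx_j$. The loss vector equals $o-m\bar x$ plus a multiple of the all-ones vector, so $p$ attains $h(o-m\bar x)$. We have $\|\bar x\|\le\|x\|$ and $m\langle p,\bar x\rangle=\langle x-z,x\rangle$. Hence, for every $p'$ with $\|p'\|\le1/m$,

$$m\langle p'-p,\bar x\rangle\le1.01\|x\|-\|x\|^2\le1.\tag{13}$$

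Adding (3) for $p$ and for $\pi$ gives $\lambda\|p-\pi\|_1^2\le m\langle\pi-p,\bar x\rangle$. By (13),

$$\|x\|\le1.01,\qquad\lambda\|p-\pi\|_1^2\le1.\tag{14}$$

*Step 2: the clocks.* We bound the $t$-gradient of each term of $\sum_ip_i\ell_i$ other than the clock potentials.

- If $\lambda<1$, the offsets contribute $O(H/\rho)=O(1)$.
- If $\lambda\ge1$, the offsets and $-h(o)$ contribute $\sum_i(p_i-\pi_i)\nabla o_i$. This is $O(1)$ by (12) and (14).
- The term $\sum_j\gamma_j\,m\langle p,x_j\rangle$ has coefficients bounded by $2m$ and gates of length $m$. It contributes $O(1)$ by Lemma C.1.
- The trigger contributes at most $1/300$.

Choose $C_V$ to exceed the sum of these bounds by $1$. Then no clock can lie where $V_b'=-C_V$. So every clock satisfies $|t_{j,b}|<1$ or $t_{j,b}>2\rho_b$. In particular, all gates are locally constant and equal to $0$ or $1$.

*Step 3: the trigger.* Suppose $|t_{S,B}|<1$. Let $j$ be the first index with $|t_{j,B}|<1$, and let $b$ be the first index with $|t_{j,b}|<1$. Then $\gamma_j=\alpha_{j,b}=1$, $o=H\mathbf 1_{I_b}$ and $\bar x=x_j$.

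We claim that $p(I_b)\ge0.9$. This is trivial if $B=1$. Otherwise compare $p$ with the uniform distribution $p'$ on $I_b$, which is feasible because $M\ge K$. Optimality of $p$ and (13) give

$$H(1-p(I_b))\le r(p')+m\langle p'-p,\bar x\rangle\le\lambda\iota+1=H/10.$$

This proves the claim. Consequently $\sum_{i\in I_b}x_{j,i}\ge0.9m-0.01\sqrt{2M}\ge0.88m$.

Let $k$ be the number of $i\in I_b$ with $x_{j,i}\ge1/(10m)$. By (14), $0.88m\le0.2m+1.01\sqrt k$. So $k\ge0.4M$ and $D_b(x_j)=1$. The derivative of $\sum_ip_i\ell_i$ in $t_{j,b}$ is then $V_b'(t_{j,b})-\mu\le-\mu<-\epsilon_0$, a contradiction. ∎

### C.4 Proof of Theorem 6.2

Call a coordinate *live* if its absolute value exceeds $\tau$. Note that $\tau\le1/(20m)$. By the definition of $\ell_i$, its derivative in a coordinate that is not live can be nonzero in only two cases:

1. The coordinate is $x_{j,i}$, and $t_{j',B}$ is live for all $j'<j$.
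2. The coordinate is $t_{j,b}$, the clocks $t_{j',B}$ ($j'<j$) and $t_{j,b'}$ ($b'<b$) are live, and more than $M/5$ coordinates of $x_j$ in $I_b$ are live.

Maintain a stage $j$ and a set $Z$ of clients, initially $j=1$ and $Z=\emptyset$. When client $i$ uploads, add $i$ to $Z$. If now $|Z|>N/10$, increase $j$ by one and reset $Z=\{i\}$. Let the *released* set $\mathcal R$ consist of

- all coordinates of stages before $j$;
- the coordinates $x_{j,i}$ with $i\in Z$;
- the clocks $t_{j,b}$ such that $|Z\cap I_{b'}|>M/5$ for all $b'\le b$.

This set only grows. Since $|Z|\le N/10<BM/5$, it excludes the clock $t_{j,B}$ of the current stage. Cases 1 and 2 therefore show that, after the update for an upload by client $i$,

$$\text{all live coordinates of }w\text{ lie in }\mathcal R\ \Longrightarrow\ \operatorname{supp}\nabla\ell_i(w)\subseteq\mathcal R.\tag{15}$$

Releasing $t_{S,B}$ takes at least $S\lfloor N/10\rfloor\ge SN/20$ uploads.

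*Part (a).* By (15) and induction, a zero-respecting protocol keeps $\mathcal A\subseteq\mathcal R$. Take $S=\lfloor\Delta/(C_\Delta m)\rfloor$. If $S\ge1$, Lemma C.2 shows that at least $SN/20\gtrsim N+TN/m$ uploads are needed. Since $SB\le Sm\lesssim T$, rescaling gives the stated Lipschitz bound.

If $S=0$, then $TN/m\lesssim N$, and it remains to prove a bound of $\Omega(N)$. Use one block and no clocks, with

$$\ell_i(x)=R(x)-\sqrt N\,x_i,$$

where $R$ and $\tau$ are defined with $S=1$ and $m=\sqrt N$. The initial gap is at most $3/2$, which is at most $\Delta$ for large $T_0$.

Step 1 of Lemma C.2 applies with $o=0$. It shows that the proximal point of a near stationary point is $\sqrt N\,p+z$ and has norm at most $1.01$. The near stationary point itself therefore has $\|x\|\le1.02$ and $\sum_ix_i\ge0.98\sqrt N$. With at most $N/10$ live coordinates, this sum would be at most $1.02\sqrt{N/10}+N\tau<0.4\sqrt N$. Since (15) holds when an upload by client $i$ releases only $x_i$, more than $N/10$ uploads are needed.

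*Part (b).* Let $D$ be the dimension of the instance from (a). Use the losses $\ell_i(O^\top w)$, where $O\in\mathbb R^{d\times D}$ is a uniformly random matrix with orthonormal columns. This preserves smoothness, the Lipschitz bound and the initial gap. Moreover, $w$ is near stationary exactly when $O^\top w$ is.

Fix the algorithm's random seed, and treat its output as a final query. For every queried point or direction $v$, reveal $O^\top v$. After each upload, also reveal the columns of $O$ indexed by $\mathcal R$. Stop if a query point has a live coordinate that is not yet released. Until then, by (15), the revealed information determines all true answers.

At most $Q'=2Q+U+1$ vectors are queried. Let $V$ be the span of the earlier queried vectors and the released columns. For each new queried vector outside $V$, let $q$ be its normalized component orthogonal to $V$. Given the revealed information, the law of $O$ is invariant under orthogonal maps that fix $V$ pointwise. Hence

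$$\mathbb E\|O^\top q\|^2\le\frac D{d-D-Q'}.$$

Let $P$ have these orthonormal vectors $q$ as columns. For large enough $d$, Markov's inequality gives $\|O^\top P\|\le\min\{1/2,\tau/(2Q)\}$ with probability at least $0.9$.

On this event, write a query point as $w=w'+Py$, with $w'$ in the span of the columns already released. Then $\|y\|\le2\|(I-OO^\top)w\|\le2Q$. So every unreleased coordinate of $O^\top w$ has absolute value at most $\tau$.

The process therefore never stops early, and all live coordinates of the output are released. As in (a), the output is not near stationary. Averaging over the seed gives a fixed $O$ on which the algorithm fails with probability at least $0.9$. ∎
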